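# Duality of Support Vector Machines: a Note on an Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short proof of the theorem of Lin (2001) on support vector machines (SVM) in spaces of any dimension. The theorem says that the hard-margin primal and dual are both solvable unless the primal is infeasible and the dual unbounded, and that the soft-margin problems are always solvable. First, we obtain the hard-margin statement from the soft-margin one at a single finite penalty parameter, by comparing the dual objective at $\alpha$ and $\alpha/2$. No multiplier theorem, separation theorem, or attainment theorem for quadratic programs is needed. Second, we derive Lin's results on large penalty parameters from one inequality, which also gives a rate of convergence.

## 1 Introduction

An SVM (Boser et al. 1992; Cortes and Vapnik 1995) is trained on feature vectors $z_i=\phi(x_i)$ with labels $y_i\in\{1,-1\}$, $i=1,\dots,l$. Here the $z_i$ lie in an arbitrary real inner product space $H$. Let $e=(1,\dots,1)^T$ and $Q_{ij}=y_iy_j\langle z_i,z_j\rangle$. For $w\in H$, $b\in R$, and $\alpha\in R^l$, write

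$$m_i(w,b)\equiv y_i(\langle w,z_i\rangle+b),\qquad w(\alpha)\equiv\sum_{i=1}^l\alpha_iy_iz_i,$$

$$f(\alpha)\equiv\tfrac12\alpha^TQ\alpha-e^T\alpha=\tfrac12\|w(\alpha)\|^2-e^T\alpha .$$

With vector inequalities read componentwise, the hard-margin problem and its dual are

$$(P_0)\quad \min\ \tfrac12\|w\|^2\quad\text{s.t. } m(w,b)\ge e,$$

$$(D_0)\quad \min\ f(\alpha)\quad\text{s.t. } y^T\alpha=0,\ \alpha\ge0 .$$

For $C>0$, charging violations linearly gives

$$(P_C)\quad \min\ \tfrac12\|w\|^2+Ce^T\xi\quad\text{s.t. } m(w,b)\ge e-\xi,\ \xi\ge0,$$

$$(D_C)\quad \min\ f(\alpha)\quad\text{s.t. } y^T\alpha=0,\ 0\le\alpha\le Ce,$$

and charging them quadratically gives

$$(\bar P_C)\quad \min\ \tfrac12\|w\|^2+\tfrac C2\|\xi\|^2\quad\text{s.t. } m(w,b)\ge e-\xi,$$

$$(\bar D_C)\quad \min\ f(\alpha)+\tfrac1{2C}\|\alpha\|^2\quad\text{s.t. } y^T\alpha=0,\ \alpha\ge0 .$$

Our main subject is Theorem 2.2 of Lin (2001), which settles when $(P_C)$ and $(D_C)$, $C\ge0$, have solutions. Its original proof relies on two substantial results. One is the Karush-Kuhn-Tucker (KKT) theorem in Hilbert space. The other is that a convex quadratic function bounded below on a nonempty polyhedron attains its minimum (Frank and Wolfe 1956).

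Other treatments cover parts of the theorem. For a feasible $(P_0)$, Günther and Steinbach (2026) use weak compactness and the KKT theorem, while Hanneke and Kontorovich (2026, Appendix A) use Hilbert space projections for the version without $b$. The closest earlier work is Bottou and Lin (2007). They turn a solution of $(D_C)$ into a solution of $(P_C)$ by varying two coordinates at a time, which leads to the optimality test of Keerthi et al. (2001). That argument starts from a dual solution, whose existence is the difficulty for $(D_0)$. An elementary way to handle the hard margin is through the nearest points of two convex hulls (Bennett and Bredensteiner 2000; Keerthi et al. 2000). However, this adds a second optimization problem, with its own optimality condition, case distinction, and rescaling.

In Section 2 we show that no second construction is needed. The identity

$$e^T\alpha=f(\alpha)-4f(\alpha/2),\tag{1.1}$$

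which holds because the quadratic terms cancel, turns a lower bound for $(D_0)$ into an upper bound on the solutions of every $(D_C)$. For large $C$ the constraints $\alpha_i\le C$ are then inactive, so the slacks vanish. This step is our simplification. The two lemmas before it are known, and we prove them in full.

Section 3 treats Lin's results on the penalty parameter, and Section 4 concludes the note.

## 2 Primal-Dual Relation from a Finite Penalty

We begin with weak duality, keeping the square that is usually discarded. Note that

$$\alpha^Tm(w,b)=\langle w,w(\alpha)\rangle\quad\text{whenever } y^T\alpha=0.\tag{2.1}$$

**Lemma 2.1** *If $\alpha$ is feasible for $(D_0)$ and $m(w,b)\ge e-\xi$, then*

$$\tfrac12\|w\|^2+\alpha^T\xi+f(\alpha)\ \ge\ \tfrac12\|w-w(\alpha)\|^2 .$$

**Proof.** By $\alpha\ge0$ and (2.1), $\alpha^T\xi-e^T\alpha\ge-\langle w,w(\alpha)\rangle$. Add $\frac12\|w\|^2+\frac12\|w(\alpha)\|^2$ to both sides. $\square$

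For feasible points of $(P_C)$ and $(D_C)$, $C\ge0$, call the sum of the two objective values their *gap*. Taking $\xi=0$ if $C=0$, and using $\alpha^T\xi\le Ce^T\xi$ if $C>0$, we get

$$\text{gap}\ \ge\ \tfrac12\|w-w(\alpha)\|^2\ \ge\ 0.\tag{2.2}$$

Hence two feasible points with zero gap are both optimal. The next lemma constructs such points for $C>0$, following Bottou and Lin (2007).

**Lemma 2.2** *For every $C>0$, there are feasible points $(w,b,\xi)$ of $(P_C)$ and $\alpha$ of $(D_C)$ with zero gap, such that $\xi_i=0$ whenever $\alpha_i<C$.*

**Proof.** The feasible set of $(D_C)$ is compact and contains $0$, so $f$ has a minimizer $\alpha$ on it. Put $w=w(\alpha)$, $t_i=y_i-\langle w,z_i\rangle$, and

$$I=\{i\mid y_i=1,\ \alpha_i<C\}\cup\{i\mid y_i=-1,\ \alpha_i>0\},$$

$$J=\{j\mid y_j=1,\ \alpha_j>0\}\cup\{j\mid y_j=-1,\ \alpha_j<C\}.$$

Let $i\in I$ and $j\in J$ be distinct. For small $s>0$, adding $sy_i$ to $\alpha_i$ and $-sy_j$ to $\alpha_j$ preserves feasibility and changes $f$ by

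$$s(t_j-t_i)+\tfrac12s^2\|z_i-z_j\|^2 .$$

This cannot be negative, so $t_i\le t_j$. Thus there is a real $b$ with $t_i\le b$ for all $i\in I$ and $b\le t_j$ for all $j\in J$, even if one of the sets is empty. Since $m_i\equiv m_i(w,b)=1+y_i(b-t_i)$, these inequalities say that

$$\alpha_i<C\ \Rightarrow\ m_i\ge1,\qquad\qquad \alpha_i>0\ \Rightarrow\ m_i\le1 .$$

Set $\xi_i=\max(0,1-m_i)$. Then $(w,b,\xi)$ is feasible, $\xi_i=0$ whenever $\alpha_i<C$, and

$$C\xi_i=\alpha_i\xi_i=\alpha_i(1-m_i).$$

Summing over $i$ and using (2.1) gives $Ce^T\xi=e^T\alpha-\|w\|^2$. That is, the gap is zero. $\square$

We can now prove the main theorem.

**Theorem 2.3** (Lin 2001, Theorem 2.2) *Exactly one of the following holds:*

1. *$(P_0)$ and $(D_0)$ both have solutions.*
2. *$(P_0)$ is infeasible and $(D_0)$ is unbounded.*

*For every $C>0$, both $(P_C)$ and $(D_C)$ have solutions. In all solvable cases, the two optimal values sum to zero.*

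**Proof.** Lemma 2.2 covers $C>0$. If $(D_0)$ is unbounded, then $(P_0)$ is infeasible by (2.2).

Otherwise, $f\ge-M$ on the feasible set of $(D_0)$ for some $M\ge0$. Apply Lemma 2.2 with any $C>4M$. As $f(\alpha)\le f(0)=0$ and $\alpha/2$ is feasible for $(D_0)$,

$$\alpha_i\le e^T\alpha=f(\alpha)-4f(\alpha/2)\le4M<C,\qquad i=1,\dots,l.$$

Hence $\xi=0$, so $(w,b)$ and $\alpha$ are feasible for $(P_0)$ and $(D_0)$ with zero gap. $\square$

By (2.2), every primal solution and every dual solution therefore satisfy $w=w(\alpha)$. In particular, the optimal $w$ is unique, which is Lemma 3.1 of Lin (2001).

The quadratic penalty reduces to the hard margin by a standard change of feature vectors (see, for example, Keerthi et al. (2000)).

**Corollary 2.4** *For every $C>0$, both $(\bar P_C)$ and $(\bar D_C)$ have solutions.*

**Proof.** Let $u_1,\dots,u_l$ be the standard basis of $R^l$. In $H\times R^l$, take the feature vectors $(z_i,\,y_iu_i/\sqrt C)$ and write the primal vector as $(w,\sqrt C\xi)$. This replaces $m(w,b)$ by $m(w,b)+\xi$ and adds $1/C$ to the diagonal of $Q$, so $(P_0)$ and $(D_0)$ become $(\bar P_C)$ and $(\bar D_C)$. Since $(w,b,\xi)=(0,0,e)$ is feasible, the first case of Theorem 2.3 holds. $\square$

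## 3 Large Penalty Parameters

Throughout this section $(P_0)$ is solvable, with optimal vector $w^*$ and optimal value $v=\frac12\|w^*\|^2$. The solution set of $(D_0)$ is nonempty and closed, and it is bounded by (1.1). Hence

$$C^*\equiv\min\{\max_i\alpha_i\mid\alpha\text{ solves }(D_0)\}$$

is attained at some $\alpha^*$. From Section 2, $w(\alpha^*)=w^*$ and $f(\alpha^*)=-v$.

Comparing a penalty with an optimal multiplier is a classical idea (see, for example, Bertsekas (1975)). With the square kept in Lemma 2.1, one such comparison serves for both formulations.

**Lemma 3.1** *Let $C>0$, let $(w,b,\xi)$ solve $(P_C)$ or $(\bar P_C)$, and let $p(\xi)$ be the corresponding penalty, $Ce^T\xi$ or $\frac C2\|\xi\|^2$. Then*

$$\tfrac12\|w-w^*\|^2\le(\alpha^*)^T\xi-p(\xi).\tag{3.1}$$

**Proof.** A solution of $(P_0)$ with zero slacks is feasible for either problem, so

$$\tfrac12\|w\|^2+p(\xi)\le v.\tag{3.2}$$

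Lemma 2.1 at $\alpha^*$ gives $\frac12\|w-w^*\|^2\le\frac12\|w\|^2+(\alpha^*)^T\xi-v$. Adding the two inequalities gives (3.1). $\square$

The following theorem contains Theorems 3.2 and 3.3 and Corollary 3.4 of Lin (2001).

**Theorem 3.2** *Let $C>0$. If $C\ge C^*$, the solutions of $(P_C)$ are exactly the triples $(w,b,0)$ such that $(w,b)$ solves $(P_0)$. If $C<C^*$, every solution of $(P_C)$ has $\|w\|<\|w^*\|$.*

**Proof.** Let $(w,b,\xi)$ solve $(P_C)$. If $C\ge C^*$, the right side of (3.1) is at most zero, so $w=w^*$. Then (3.2) forces $\xi=0$, and $(w,b)$ solves $(P_0)$. The optimal value of $(P_C)$ is thus $v$, so every solution of $(P_0)$ with zero slacks also solves $(P_C)$.

If $C<C^*$, a solution $\alpha$ of $(D_C)$ is feasible but not optimal for $(D_0)$. By Theorem 2.3,

$$\tfrac12\|w\|^2\le\tfrac12\|w\|^2+Ce^T\xi=-f(\alpha)<v.\qquad\square$$

For the quadratic penalty, Lin (2001, Lemma 3.5 and Theorem 3.6) proves convergence by extracting subsequences. Inequality (3.1) gives it directly.

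**Theorem 3.3** *Every solution $(w_C,b_C,\xi_C)$ of $(\bar P_C)$ satisfies*

$$\|w_C-w^*\|\le\|\alpha^*\|/\sqrt C .$$

*In particular, $w_C\to w^*$ as $C\to\infty$.*

**Proof.** By (3.1) and completing the square,

$$\tfrac12\|w_C-w^*\|^2\le\frac{\|\alpha^*\|^2}{2C}-\frac C2\Big\|\xi_C-\frac{\alpha^*}C\Big\|^2\le\frac{\|\alpha^*\|^2}{2C}.\qquad\square$$

Lin also shows by an example that the limit need not be reached at any finite $C$. In fact it is never reached when both labels occur. In that case $v>0$. If $(w^*,b^*)$ solves $(P_0)$ and $0<t<1$, then $(tw^*,tb^*,(1-t)e)$ is feasible for $(\bar P_C)$ with value $t^2v+\frac{Cl}2(1-t)^2$. This is less than $v$ for $t$ close to $1$, so $\|w_C\|<\|w^*\|$.

## 4 Conclusions

The proof of the main theorem has three steps: completing a square, varying two coordinates of a solution of $(D_C)$, and halving that solution. Its only existence theorem is that a continuous function attains its minimum on a nonempty compact subset of $R^l$. The dimension and completeness of $H$ play no role, and $Q$ may be singular. The same completed square then gives the exact threshold for the linear penalty and a convergence rate for the quadratic one.

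## References

Bennett, K. P. and E. J. Bredensteiner (2000). Duality and geometry in SVM classifiers. In *Proceedings of the 17th International Conference on Machine Learning*.

Bertsekas, D. P. (1975). Necessary and sufficient conditions for a penalty method to be exact. *Mathematical Programming 9*, 87–99.

Boser, B., I. Guyon, and V. Vapnik (1992). A training algorithm for optimal margin classifiers. In *Proceedings of the Fifth Annual Workshop on Computational Learning Theory*.

Bottou, L. and C.-J. Lin (2007). Support vector machine solvers. In L. Bottou, O. Chapelle, D. DeCoste, and J. Weston (Eds.), *Large-Scale Kernel Machines*. Cambridge, MA: MIT Press.

Cortes, C. and V. Vapnik (1995). Support-vector networks. *Machine Learning 20*, 273–297.

Frank, M. and P. Wolfe (1956). An algorithm for quadratic programming. *Naval Research Logistics Quarterly 3*, 95–110.

Günther, C. and M. C. Steinbach (2026). Exact multi-objective optimization data reduction for hard-margin linear support vector machines. arXiv:2612.43631.

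Hanneke, S. and A. Kontorovich (2026). Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845.

Keerthi, S. S., S. K. Shevade, C. Bhattacharyya, and K. R. K. Murthy (2000). A fast iterative nearest point algorithm for support vector machine classifier design. *IEEE Transactions on Neural Networks 11*, 124–136.

Keerthi, S. S., S. K. Shevade, C. Bhattacharyya, and K. R. K. Murthy (2001). Improvements to Platt's SMO algorithm for SVM classifier design. *Neural Computation 13*, 637–649.

Lin, C.-J. (2001). Formulations of support vector machines: a note from an optimization point of view. *Neural Computation 13*, 307–317. Statement numbers above refer to the manuscript version.
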